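# The Price of Unknown Information Overlap in One-Shot Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best way to combine probability forecasts depends on how much information the forecasters share. When a single event is forecast, this overlap must be inferred from the same numbers that are to be combined. This paper determines what that costs in the Gaussian partial information model. The criterion is the fraction of the revealed aggregator's Brier skill that can be guaranteed with $N$ forecasters. Under arbitrary overlap the fraction is asymptotically $8/(\pi N)$, and fixed linear extremizing attains it. Under symmetric overlap it has order $N^{-1/4}$, and order $N^{-1/8}$ if the amount of information per forecaster is known. Attaining these orders requires an aggregate that sometimes falls when a forecast rises: monotone rules achieve order $N^{-1/2}$ and no more. Estimating the overlap by maximum likelihood can be much worse than ignoring the forecasts.

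## 1. INTRODUCTION AND OVERVIEW

### 1.1 The One-Shot Aggregation Problem

A decision-maker who collects several forecasts of an event seldom knows how far they rest on the same evidence. Satopää, Pemantle, and Ungar (2016), henceforth SPU, show why this matters. In their Gaussian model, forecasts based on shared information should be averaged, while forecasts based on separate information should be strongly extremized. The *revealed aggregator* $p''$, which is the conditional probability of the event given the forecasts, strikes the right balance. Computing it requires the overlap structure.

For a one-time event, SPU assume that the overlap is symmetric, estimate its two parameters from the forecasts of that event, and substitute the estimates into $p''$. This raises a question that appears not to have been studied. How much of the value of knowing the overlap can any procedure recover from a single event?

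### 1.2 Skill and Efficiency

Let $A$ be an event with prior probability $1/2$. An *aggregator* $g$ is a Borel function of the forecasts $p_1,\dots,p_N$ with values in $[0,1]$. Its *skill* is its improvement in Brier score over the prior, and its *efficiency* compares this improvement with that of $p''$:

$$
V(g)=\tfrac14-\mathbb E(g-\mathbf 1_A)^2,\qquad \operatorname{eff}(g)=V(g)/V(p''). \tag{1}
$$

Efficiency is at most one, and it is negative when $g$ does worse than the prior. Both $g$ and $p''$ see the same forecasts. Any shortfall is therefore due solely to not knowing the information structure.

The *guarantee* of $g$ over a class of structures is the infimum of its efficiency over that class. The main contribution of this paper is Table 1, in which every entry is established by an explicit aggregator and a matching impossibility result.

**Table 1.** The Best Guarantee with $N$ Forecasters.

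| Information structures | Aggregators | Best guarantee | Proposition |
|---|---|---|---|
| Arbitrary | All | $(8/\pi+o(1))\,N^{-1}$ | 4.1 |
| Symmetric | Functions of the average probit score | order $N^{-1}$ | 5.1 |
| Symmetric | Monotone | order $N^{-1/2}$ | 5.2 |
| Symmetric | All | order $N^{-1/4}$ | 5.3 |
| Symmetric, amount of information known | All | order $N^{-1/8}$ | 5.4 |

### 1.3 Organization of the Paper

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats arbitrary overlap. Section 5 treats symmetric overlap and evaluates the maximum likelihood approach. Section 6 summarizes the findings and lists open problems. All proofs are in Appendix A.

## 2. PRIOR WORK ON UNKNOWN OVERLAP

### 2.1 Model-Based Approaches

Ernst et al. (2016) place a prior on the overlap between two forecasters and compute the resulting one-shot aggregator. Satopää (2022) develops a Bayesian aggregator for larger groups. Other approaches use more data. Satopää et al. (2017) estimate the structure from forecasts of many events, Babichenko and Garber (2021) learn to aggregate from past outcomes, and Palley and Soll (2019) ask the forecasters to predict one another. These works do not determine the best guarantee available from a single event.

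### 2.2 Robust Aggregation

Arieli, Babichenko, and Smorodinsky (2018) study worst-case additive regret. Their main benchmark is an omniscient expert, but they also show that competing with the revealed aggregator is hopeless when the information structure is completely unrestricted. Recent work in this line includes Chen, Peng, and Tang (2026) and Guo, Li, and Mu (2026).

The closest results concern a real-valued target and a ratio like (1), with the *oracular* aggregator, which sees all of the forecasters' information, in the denominator. Neyman and Roughgarden (2022) obtain order $1/N$ by linear extremizing under a substitutes condition. They also show that no fixed extremizing factor exceeds $4N/(N+1)^2$. Neyman (2024, Theorem 7.3.1) gives a Gaussian partial information structure on which no aggregator exceeds this value. Frongillo et al. (2025) show how additional queries overcome the barrier.

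In Neyman's example the revealed aggregator itself performs poorly. The example measures the information lost when evidence is compressed into forecasts, and so it leaves (1) undetermined. Section 4 constructs structures in which no information is lost and a barrier of order $1/N$ nevertheless remains. Section 5 shows that, for (1), symmetry removes this barrier.

Two standard statistical techniques enter the proofs. Lemma A.1 is a constrained risk inequality in the manner of Brown and Low (1996). The proof of Proposition 4.1(ii) uses the second moment method for mixtures (Ingster and Suslina, 2003).

## 3. THE GAUSSIAN MODEL WITH UNKNOWN OVERLAP

### 3.1 The Model

The model is that of SPU.

> **The Gaussian Model.** Let $\{X_B\}$ be Gaussian white noise on $S=[0,1]$, so that $\operatorname{Cov}(X_B,X_{B'})=|B\cap B'|$, and let $A=\{X_S>0\}$. An information structure is a list of Borel sets $B_1,\dots,B_N$, where $N\ge2$ and $\delta_i=|B_i|\in(0,1)$. Forecaster $i$ observes $X_i=X_{B_i}$ and reports $p_i=\mathbb P(A\mid X_i)=\Phi(P_i)$, where $P_i=X_i/\sqrt{1-\delta_i}$ is the probit score.

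Write $F=\mathbf 1_A-\frac12$, $f_i=p_i-\frac12$, $f=p''-\frac12$, and $V''=V(p'')=\mathbb Ef^2$. The revealed amount of information is $d=\operatorname{Var}\,\mathbb E(X_S\mid X_1,\dots,X_N)$. It is at most $\delta'=|\bigcup_iB_i|$.

Formulas for aggregators are understood to be truncated to $[0,1]$, which can only increase skill. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 3.2 Preliminary Observations

Sheppard's formula states that the signs of two centered, jointly Gaussian variables with correlation $r$ have expected product $(2/\pi)\arcsin r$. Let $T$ be the conditional expectation of $X_S$ given some of the jointly Gaussian variables, let $\kappa=\operatorname{Var}T$, and let $h=\mathbb E(F\mid T)$. Sheppard's formula gives

$$
\mathbb Eh^2=\frac{\arcsin\kappa}{2\pi},\qquad \mathbb E|h|=\frac{\arcsin\sqrt\kappa}{\pi}. \tag{2}
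$$

In particular, $d/(2\pi)\le V''\le d/4$. For $g=\frac12+u$, conditioning on the forecasts and applying the Cauchy–Schwarz inequality give

$$
V(g)=\mathbb E(2uf-u^2),\qquad \operatorname{eff}(g)\le 2x-x^2,\quad\text{where } x^2=\mathbb Eu^2/V''. \tag{3}
$$

Hence an aggregator with nonnegative skill satisfies $\mathbb Eu^2\le4V''$.

A structure is *symmetric* with parameters $(\delta,\lambda)$ if $|B_i|=\delta$ and $|B_i\cap B_j|=\lambda\delta$ for all $i\ne j$. Two constructions will be used.

- If $\delta\le1/N$, every $\lambda\in[0,1]$ arises from a common core together with disjoint private sets.
- If $\lambda\ge\delta$, the $B_i$ can be taken as independent subsets, each of relative measure $\lambda$, of an interval of length $\delta/\lambda$.

The coherence condition in Equation (4) of SPU describes structures with a common core. It is sufficient but not necessary in general, as the complements of the three thirds of $S$ show. The symmetric rows of Table 1 hold under either convention, because their impossibility results need only $\delta\le1/N$.

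For a symmetric structure, define

$$
v=\lambda+\frac{1-\lambda}{N},\qquad \tau^2=\frac{\delta v}{1-\delta},\qquad \sigma^2=\frac{\delta(1-\lambda)}{1-\delta},\qquad \mu=\max\Big\{\delta,\frac1N\Big\}.
$$

The average probit score $\bar P$ is $\mathcal N(0,\tau^2)$. The residual vector $R=(P_i-\bar P)_{i\le N}$ is spherical Gaussian with variance $\sigma^2$ on the hyperplane of vectors summing to zero, and it is independent of $(\bar P,X_S)$. The sample variance $s^2=|R|^2/(N-1)$ is thus distributed as $\sigma^2\chi^2_{N-1}/(N-1)$. Moreover $\mathbb E(X_S\mid X_1,\dots,X_N)=\bar X/v$, so that

$$
d=\frac\delta v,\qquad p''=\Phi\Big(\sqrt{\frac d{1-d}}\;\frac{\bar P}{\tau}\Big), \tag{4}
$$

with $p''=\mathbf 1\{\bar P>0\}$ when $d=1$. Therefore $f$ has the sign of $\bar P$, and $|f|\ge c\sqrt d$ whenever $|\bar P|\ge\tau$.

Since $d\le1$, it follows that $1-\delta\ge1-v\ge(1-\lambda)/2$. Consequently,

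$$
v\ge\mu,\qquad \sigma^2\le2\delta,\qquad \frac{\sigma^2}{\tau}=\frac{\sqrt d\,(1-\lambda)}{\sqrt{1-\delta}}\le\sqrt{2d}. \tag{5}
$$

### 3.3 A Motivating Example

The following informal calculation explains the exponent $1/4$.

**Example 3.1.** Let $\delta$ be very small, and compare two groups. In the first, each forecaster has $\delta$ units of private information. In the second, each has this and a further $\delta$ units known to everyone. The two groups show essentially the same disagreement. In the first, $\bar P$ has size $\sqrt{\delta/N}$ and $V''\asymp N\delta$. In the second, $\bar P$ has size $\sqrt\delta$ and $V''\asymp\delta$.

A nearly balanced poll thus points to the first group, in which a slight tilt carries much information. Suppose the aggregator moves a distance $\varepsilon\sqrt{N\delta}$ toward the tilt whenever $|\bar P|\le\sqrt{\delta/N}$. With the first group this earns efficiency of order $\varepsilon$. With the second group the move is triggered by accident with probability of order $N^{-1/2}$, at an expected cost of order $\varepsilon^2\sqrt N\,\delta$. Only order $\delta$ is available to pay this cost, so $\varepsilon$ can be at most of order $N^{-1/4}$.

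## 4. ARBITRARY INFORMATION OVERLAP

Consider the aggregator that nearly doubles the distance of the average forecast $\bar p$ from the prior:

$$
g_{\rm lin}=\frac12+\frac{2N}{N+1}\Big(\bar p-\frac12\Big).
$$

It makes no attempt to learn the overlap. Without further assumptions, no such attempt can improve its guarantee to first order.

**Proposition 4.1.**

(i) *On every information structure, $\operatorname{eff}(g_{\rm lin})\ge 8N/\{\pi(N+1)^2\}$.*

(ii) *For every large $N$ there is a finite family of structures with the following properties. All forecasters in all members have the same amount of information. In every member, $p''=\mathbf 1_A$ almost surely. Every aggregator satisfies*

$$
\operatorname{eff}(g)\le\frac{8}{\pi N}\Big(1+CN^{-1/4}\sqrt{\log N}\Big)
$$

*on at least one member.*

Part (i) adapts to the Brier score the linear guarantees cited in Section 2.2. The main content is part (ii). There the forecasts determine the outcome for someone who knows the overlap, while no aggregator can guarantee a Brier score below $1/4-(2+o(1))/(\pi N)$.

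The family is constructed as follows. Put $m=\lceil N^{3/4}\rceil$ and $n=N-2m$. Partition $S$ into $2m$ cells $C_1^\pm,\dots,C_m^\pm$ of length $a$ and $n$ cells $D_1,\dots,D_n$ of length $(m-1)a$. Each sign vector $\epsilon\in\{-,+\}^m$ defines a structure with two kinds of forecasters.

- There are $2m$ *insiders*, one for each $C$-cell. Each uses all of the $C$-cells except that one.
- There are $n$ *outsiders*. Outsider $i$ uses $D_i\cup C_1^{\epsilon_1}\cup\dots\cup C_m^{\epsilon_m}$.

Everyone has information $(2m-1)a$. The insiders' reports determine the noise in each $C$-cell. Anyone who knows $\epsilon$ can subtract the shared part from each outsider's signal and recover $X_S$. Without $\epsilon$, the insiders reveal almost nothing about the shared part beyond its conditional mean. Even a small error in that part is costly, because it must be subtracted $n$ times.

## 5. SYMMETRIC INFORMATION OVERLAP

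### 5.1 Averaging and Voting

A common practice is to compute an average and then recalibrate it. No choice of recalibration curve lifts the average probit score above order $1/N$.

**Proposition 5.1.** *The aggregator $\Phi(\bar P)$ has efficiency at least $2/(\pi N)$ on every symmetric structure. Every aggregator that depends on $\bar P$ alone has efficiency at most $6/N$ on some symmetric structure.*

The upper bound extends to nonlinear curves the comparison of independent and identical signals made by Neyman and Roughgarden (2022).

Doing better requires using the forecasters' disagreement. One simple rule lets the sign of $\bar P$ decide a vote, replaces the dissenting forecasts by $1/2$, and then averages:

$$
g_{\rm vote}=\begin{cases}N^{-1}\sum_i\max(p_i,\tfrac12),&\bar P>0,\\[2pt] \tfrac12,&\bar P=0,\\[2pt] N^{-1}\sum_i\min(p_i,\tfrac12),&\bar P<0.\end{cases}
$$

This rule has no tuning parameters. It is also *monotone*, meaning nondecreasing in each forecast.

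**Proposition 5.2.**

(i) *On every symmetric structure, $\operatorname{eff}(g_{\rm vote})\ge(2/\pi^2)\,\mu^{1/2}$.*

(ii) *For every $\delta\le1/4$, each monotone aggregator has efficiency at most $C\mu^{1/2}$ on some symmetric structure whose information per forecaster is $\delta$ or $2\delta$.*

### 5.2 The Optimal Order

Example 3.1 suggests adding a term that is largest when the poll is nearly balanced. With $\eta=s^2+1/N$, define

$$
g^*=g_{\rm vote}+\frac{\eta^{1/4}}{30}\cdot\frac{s^2\bar P}{\bar P^2+\eta s^2},
$$

where the added term is zero if $s=0$.

**Proposition 5.3.**

(i) *On every symmetric structure, $\operatorname{eff}(g^*)\ge c\,\mu^{1/4}$.*

(ii) *For every $\delta\le1/4$, each aggregator has efficiency at most $C\mu^{1/4}$ on some symmetric structure whose information per forecaster is $\delta$ or $2\delta$.*

Taking $\delta\le1/N$ gives the third and fourth rows of Table 1. The propositions say more than the table. The single rule $g^*$ is optimal in order at every level of information, even against competitors that know $\delta$ to within a factor of two. If $\delta$ is fixed and $N\to\infty$, the best guarantee remains of order $\delta^{1/4}$, so a larger crowd does not remove the cost of unknown overlap.

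The two propositions together also show that, for large $N$, every aggregator whose guarantee has the optimal order fails to be monotone.

### 5.3 Known Amount of Information

If $\delta$ is known exactly, the disagreement $s^2$ estimates $\lambda$ to within about $N^{-1/2}$. This does not suffice, because the revealed aggregator changes greatly as $\lambda$ moves from $1/N$ to $N^{-1/2}$.

**Proposition 5.4.** *Fix $\delta\in(0,1)$ and allow the aggregator to depend on it. The best guarantee over symmetric structures with this $\delta$ is $\asymp\min\{1,\,N^{1/8}\mu^{1/4}\}$.*

The guarantee has order $N^{-1/8}$ when $\delta\le1/N$, and constant order once $\delta\ge N^{-1/2}$.

### 5.4 Maximum Likelihood

Let $\hat p$ be the aggregator (4) with $(\delta,\lambda)$ replaced by maximum likelihood estimates from the current forecasts, as SPU propose. The likelihood may be maximized over all coherent parameters or over the region in their Equation (4).

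**Proposition 5.5.** *If $\delta=1/(16N)$ and $\lambda=1/2$, then $\operatorname{eff}(\hat p)\le-c\sqrt N$ for all large $N$. In particular, the Brier score of $\hat p$ exceeds $1/4$.*

The model here is correctly specified. The difficulty is that $\hat p$ makes the move in Example 3.1 with $\varepsilon$ of constant order.

## 6. SUMMARY AND DISCUSSION

This paper measured how much of the revealed aggregator's skill survives when the overlap must be learned from one event. Under arbitrary overlap, learning cannot improve on fixed extremizing to first order, even if the forecasters are equally well informed. Under symmetric overlap it improves the guarantee from order $N^{-1}$ to order $N^{-1/4}$. Symmetry therefore changes what is achievable, in addition to simplifying the formulas.

The results concern worst cases, and the hardest symmetric cases involve many weakly informed forecasters. They do not conflict with the good performance of $\hat p$ on the data of SPU. They do identify where it is fragile, namely when the forecasters disagree and their average is close to $1/2$.

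Several questions remain. The leading constants in the symmetric rows of Table 1 have not been determined, and the constant $1/30$ in $g^*$ was chosen for ease of proof. It would also be useful to know the guarantees for structures between the two extremes treated here, such as a bounded number of symmetric teams.

## APPENDIX A: PROOFS

### A.1 Proof of Proposition 4.1(i)

Represent $f_i$ as the conditional mean of $\frac12\operatorname{sgn}(X_i+\zeta_i)$, where $\zeta_i\sim\mathcal N(0,1-\delta_i)$ is independent noise. Use a fresh copy of the noise for each factor in a product. Sheppard's formula then gives

$$
\mathbb Ef_if_j=\frac{\arcsin|B_i\cap B_j|}{2\pi}\quad\text{for all } i,j.
$$

Also $\mathbb Ef_iF=\mathbb Ef_i^2$.

Write $\arcsin x=\sum_{k\ge1}c_kx^k$, where $c_k\ge0$ and $c_1=1$. For $y\in S^k$, let $n_k(y)$ be the number of indices $i$ with $y\in B_i^k$. Then $\int n_k=\sum_i\delta_i^k$ and $\int n_k^2=\sum_{i,j}|B_i\cap B_j|^k$. Since $g_{\rm lin}=\frac12+\frac2{N+1}\sum_if_i$ before truncation,

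$$
V(g_{\rm lin})\ge\frac1{2\pi}\sum_{k\ge1}c_k\int_{S^k}\frac{4n_k(N+1-n_k)}{(N+1)^2}.
$$

Every integrand is nonnegative. For $k=1$ the integrand is at least $4N/(N+1)^2$ on $\bigcup_iB_i$. Thus $V(g_{\rm lin})\ge 2N\delta'/\{\pi(N+1)^2\}$. Dividing by $V''\le\delta'/4$ proves the claim. ∎

### A.2 Proof of Proposition 4.1(ii)

The insiders' signals are the image of the $C$-cell variables under the invertible matrix with zeros on the diagonal and ones elsewhere. Hence $p''=\mathbf 1_A$ and $V''=1/4$, as explained in Section 4.

Draw $\epsilon$ uniformly, independently of the white noise, and let $h$ be the conditional mean of $F$ given the forecasts under this mixture. The skill of any aggregator, averaged over $\epsilon$, is at most $\mathbb Eh^2$. It therefore suffices to show that

$$
\mathbb Eh^2=\frac2{\pi N}\Big\{1+O\big(N^{-1/4}\sqrt{\log N}\big)\Big\}. \tag{6}
$$

*Step 1: Reduction.* Let $\beta=2ma$. The variables

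$$
Y=\frac1{\sqrt\beta}\sum_l\big(X_{C_l^+}+X_{C_l^-}\big),\qquad G_l=\frac{X_{C_l^+}-X_{C_l^-}}{\sqrt{2a}},\qquad \xi=\frac1{\sqrt{1-\beta}}\sum_iX_{D_i}
$$

are independent standard Gaussians, and $X_S=\sqrt\beta\,Y+\sqrt{1-\beta}\,\xi$. Put $Z_\epsilon=m^{-1/2}\sum_l\epsilon_lG_l$. The average signal of the outsiders is $\frac12\sqrt\beta\,(Y+Z_\epsilon)+\sqrt{1-\beta}\,\xi/n$. Subtracting the term in $Y$ and standardizing gives the observable

$$
W=rZ_\epsilon+t\xi,\qquad t^2=1-r^2=\frac{(1-\beta)/n^2}{\beta/4+(1-\beta)/n^2}.
$$

The forecasts are equivalent to $(Y,G,W)$ together with two further vectors: the deviations of the pair sums $X_{C_l^+}+X_{C_l^-}$ from their average, and the deviations of the $X_{D_i}$ from theirs. These two vectors are independent of $(Y,G,\xi,\epsilon)$. Therefore $h=\mathbb E(F\mid Y,G,W)$.

For every $\epsilon$, the variables $Y$ and $W$ are independent standard Gaussians, and

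$$
T=\mathbb E(X_S\mid Y,W)=\sqrt\beta\,Y+t\sqrt{1-\beta}\,W.
$$

Both $\beta$ and $t^2$ equal $(2/n)\{1+O(1/m)\}$. Hence

$$
\kappa=\operatorname{Var}T=\beta+(1-\beta)t^2=\frac4N\{1+O(N^{-1/4})\}.
$$

Put $h_0=\mathbb E(F\mid Y,W)=\Phi(T/\sqrt{1-\kappa})-\frac12$. By (2) and orthogonality,

$$
\mathbb Eh^2=\frac{\arcsin\kappa}{2\pi}+\mathbb E(h-h_0)^2. \tag{7}
$$

It remains to bound the last term.

Let $Q$ be the law under which $Y,G_1,\dots,G_m,W$ are independent standard Gaussians, and let $\|\cdot\|$ be the norm of $L^2(Q)$. With $\phi$ the standard Gaussian density, define

$$
\xi_\epsilon=\frac{W-rZ_\epsilon}t,\qquad L_\epsilon=\frac{\phi(\xi_\epsilon)}{t\,\phi(W)},\qquad F_\epsilon=\tfrac12\operatorname{sgn}\big(\sqrt\beta\,Y+\sqrt{1-\beta}\,\xi_\epsilon\big).
$$

Under structure $\epsilon$, the vector $(Y,G,W)$ has density $L_\epsilon$ with respect to $Q$, and $F=F_\epsilon$. Let $L$ and $K$ be the averages over $\epsilon$ of $L_\epsilon$ and $L_\epsilon F_\epsilon$, respectively. Then $h=K/L$. Since $(Y,W)$ has the same law under $Q$ and under the mixture, $h_0=\mathbb E_Q(K\mid Y,W)$.

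*Step 2: Two sign vectors.* Fix $\epsilon,\epsilon'$ such that $\rho=m^{-1}\sum_l\epsilon_l\epsilon'_l$ satisfies $|\rho|\le1/2$. Under $Q$, the correlation of $Z_\epsilon$ and $Z_{\epsilon'}$ is $\rho$. Put $b=1-r^2\rho$ and $x_\pm=(\xi_\epsilon\pm\xi_{\epsilon'})/\sqrt2$.

Under the measure $L_\epsilon L_{\epsilon'}\,dQ$, the variable $Y$ remains an independent standard Gaussian. A linear change of variables shows that $(W,x_+,x_-)$ has density

$$
\frac{(2\pi)^{-3/2}}{r^2\sqrt{1-\rho^2}}\exp\Big[-\frac12\Big\{x_+^2+x_-^2+\frac{t^2x_-^2}{r^2(1-\rho)}+\frac{(\sqrt2\,w-tx_+)^2}{r^2(1+\rho)}-w^2\Big\}\Big].
$$

Because $r^2(1-\rho)=b-t^2$ and $r^2(1+\rho)=2-b-t^2$, the expression in braces equals

$$
\frac{b\,x_+^2}{b+t^2}+\frac{b\,x_-^2}{b-t^2}+\frac{b+t^2}{r^2(1+\rho)}\Big(w-\frac{\sqrt2\,t\,x_+}{b+t^2}\Big)^2.
$$

The total mass is therefore $1/b$. After normalization, $x_+$ and $x_-$ are independent with variances $1\pm t^2/b$. Equivalently, $\xi_\epsilon$ and $\xi_{\epsilon'}$ are standard Gaussians with correlation $t^2/b$. Sheppard's formula yields

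$$
\mathbb E_QL_\epsilon L_{\epsilon'}=\frac1b,\qquad \mathbb E_QL_\epsilon F_\epsilon L_{\epsilon'}F_{\epsilon'}=\frac1{2\pi b}\arcsin\Big(\beta+\frac{(1-\beta)t^2}{b}\Big). \tag{8}
$$

For $|\rho|>1/2$, both expectations are at most $\|L_\epsilon\|^2=t^{-2}=O(N)$ in absolute value, by the Cauchy–Schwarz inequality.

*Step 3: Averaging.* For independent uniform $\epsilon$ and $\epsilon'$, the variable $\rho$ is an average of $m$ independent signs. It is symmetric, $\mathbb E\rho^2=1/m$, and Hoeffding's inequality gives $\mathbb P(|\rho|>1/2)\le2e^{-m/8}$.

At $\rho=0$, the two expressions in (8) equal $1$ and $\|h_0\|^2$. On $[-\frac12,\frac12]$ their second derivatives in $\rho$ are $O(1)$ and $O(1/N)$, respectively. In a Taylor expansion the linear terms average to zero, so

$$
\|L-1\|^2=\|L\|^2-1=O\Big(\frac1m\Big),\qquad \|K-h_0\|^2=\|K\|^2-\|h_0\|^2=O\Big(\frac1{mN}\Big).
$$

*Step 4: Conclusion.* Let $\Delta=L(h-h_0)=(K-h_0)-(L-1)h_0$. Since $|h-h_0|\le1$,

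$$
L(h-h_0)^2=\Delta\{\Delta+(h-h_0)(1-L)\}\le\Delta^2+|\Delta|\,|L-1|.
$$

The event $H=\{|T|\le2\sqrt{\kappa\log N}\}$ fails with probability at most $2N^{-2}$ under the mixture. For large $N$, $|h_0|\le|T|$, and so Step 3 gives $\|\Delta\mathbf 1_H\|=O\big(\sqrt{\log N/(mN)}\big)$. Therefore

$$
\mathbb E(h-h_0)^2\le\|\Delta\mathbf 1_H\|^2+\|\Delta\mathbf 1_H\|\,\|L-1\|+2N^{-2}=O\big(N^{-5/4}\sqrt{\log N}\big).
$$

Together with (7), this proves (6). ∎

### A.3 A Two-Structure Bound

Each remaining impossibility result compares two symmetric structures, indexed by $0$ and $1$. An aggregator with negative skill under structure $1$ already satisfies the claimed bound. It may therefore be assumed that $V_1(g)\ge0$, and then (3) gives $\mathbb E_1u^2\le4V_1''$.

**Lemma A.1.** *Suppose that $\tau_0\le\tau_1$ and $\sigma_0,\sigma_1>0$. Let $q_j$ be the density of $R$ under structure $j$, and let $\Gamma=\int q_0^2/q_1$. If $V_1(g)\ge0$, then*

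$$
\operatorname{eff}_0(g)\le4\Big(\Gamma\,\frac{\tau_1}{\tau_0}\,\frac{V_1''}{V_0''}\Big)^{1/2}.
$$

*Proof.* The likelihood ratio $\Lambda$ of the forecasts under structure $0$ to structure $1$ is a product of two factors. The factor for $\bar P$ is at most $\tau_1/\tau_0$. The factor for $R$ is $q_0(R)/q_1(R)$.

Let $f$ be the centered revealed aggregator of structure $0$. It is a function of $\bar P$, so independence gives $\mathbb E_0(f^2\Lambda)\le\Gamma(\tau_1/\tau_0)V_0''$. Hence

$$
V_0(g)\le2\,\mathbb E_0(uf)=2\,\mathbb E_1(uf\Lambda)\le2\{\mathbb E_1u^2\cdot\mathbb E_0(f^2\Lambda)\}^{1/2}.
$$

Substitute the two bounds and divide by $V_0''$. ∎

### A.4 Proof of Proposition 5.1

Let $u=\Phi(\bar P)-\frac12$. Since $\tau^2\le d/(1-d)$, (4) shows that $u$ and $f$ have the same sign and $|u|\le|f|$. The skill is therefore at least $\mathbb E(uf)=\mathbb E(uF)$.

For an independent standard Gaussian $\zeta$, the correlation between $\bar P+\zeta$ and $X_S$ is $\delta/\sqrt{1-\delta+\delta v}\ge\delta$. Sheppard's formula gives $\mathbb E(uF)\ge\delta/(2\pi)$. The efficiency is thus at least $2v/\pi\ge2/(\pi N)$.

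For the upper bound, take $(\delta_0,\lambda_0)=(1/N,0)$ and $(\delta_1,\lambda_1)=(1/(N^2-N+1),1)$. Both structures have $\tau^2=1/\{N(N-1)\}$. If $u$ depends only on $\bar P$, then $\mathbb E_0u^2=\mathbb E_1u^2\le4V_1''\le\delta_1$. Since $V_0''=1/4$, (3) gives $\operatorname{eff}_0(g)\le4\sqrt{\delta_1}\le6/N$. ∎

### A.5 Proof of Proposition 5.2

(i) Let $u_1=g_{\rm vote}-\frac12$. Exchangeability and symmetry under a change of sign give $\mathbb E(u_1f)=2\,\mathbb E\{(f_1)_+f_+\}$. This quantity has two lower bounds.

First, $f_+\ge f$ and $\mathbb E(f\mid p_1)=f_1$. Therefore

$$
\mathbb E(u_1f)\ge2\,\mathbb E\{(f_1)_+f_1\}=\mathbb Ef_1^2\ge\mathbb Eu_1^2, \tag{9}
$$

where the last step uses $u_1^2\le N^{-1}\sum_if_i^2$.

Second, $P_1=\bar P+R_1$ with $R_1$ independent of $\bar P$. Both $\mathbb E\{(f_1)_+\mid\bar P\}$ and $f_+$ are thus nondecreasing functions of $\bar P$, and so their covariance is nonnegative. By (2),

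$$
\mathbb E(u_1f)\ge\tfrac12\,\mathbb E|f_1|\,\mathbb E|f|\ge\frac{\sqrt{\delta d}}{2\pi^2}. \tag{10}
$$

By (9), $V(g_{\rm vote})\ge\mathbb E(u_1f)$. The claim follows from (10), because $\sqrt{\delta d}=d\sqrt v\ge d\sqrt\mu$ and $V''\le d/4$.

(ii) Take $(\delta_0,\lambda_0)=(\delta,\delta)$ and $(\delta_1,\lambda_1)=(2\delta,\frac12+\delta)$. Both structures exist by Section 3.2. They satisfy $\sigma_0^2=\sigma_1^2=\delta$, $v_0\le2\mu$, and $v_1\ge1/2$. For $\delta\le1/4$ it follows that

$$
1\le\frac{\tau_1^2}{\tau_0^2}\le\frac3{v_0},\qquad \frac{V_1''}{V_0''}\le\frac\pi2\cdot\frac{d_1}{d_0}\le2\pi v_0. \tag{11}
$$

The residual vector has the same law under both structures. Regard $u$ as a function of the probit scores, and put $k(y)=\mathbb E\,u(y+R_1,\dots,y+R_N)$. If $g$ is monotone, then $k$ is nondecreasing. So is its odd part $k_o(y)=\{k(y)-k(-y)\}/2$.

Under either structure, $f$ is an odd function of $\bar P$. Replacing $u$ by $k_o(\bar P)$ therefore preserves $\mathbb E(uf)$ and does not increase $\mathbb Eu^2$. Hence it does not decrease skill.

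Finally, $k_o(y)^2$ is nondecreasing in $|y|$, and $\tau_0\le\tau_1$. Thus $\mathbb E_0k_o^2\le\mathbb E_1k_o^2\le4V_1''$. By (3) and (11), $\operatorname{eff}_0(g)\le4\sqrt{2\pi v_0}\le C\mu^{1/2}$. ∎

### A.6 Proof of Proposition 5.3

(i) Write $g^*=\frac12+u_1+u_2/30$. The term $u_2$ has the sign of $\bar P$, so $u_2f\ge0$.

The density of $\bar P$ is at most $1/(\sqrt{2\pi}\,\tau)$, and $\bar P$ is independent of $s$. The identity $\int y^2(y^2+z^2)^{-2}dy=\pi/(2z)$, applied with $z=s\sqrt\eta$, gives

$$
\mathbb E(u_2^2\mid s)\le\sqrt{\pi/8}\;s^3/\tau.
$$

Since $\mathbb Es^4\le3\sigma^4$, it follows that $\mathbb Es^3\le3^{3/4}\sigma^3$. By (5), $\sigma^3/\tau\le2\sqrt{\delta d}$. Hence $\mathbb Eu_2^2\le3\sqrt{\delta d}$.

Now use $(u_1+u_2/30)^2\le\frac32u_1^2+\frac1{300}u_2^2$, together with (9) and (10):

$$
V(g^*)\ge\frac12\,\mathbb E(u_1f)-\frac{\sqrt{\delta d}}{100}+\frac{\mathbb E(u_2f)}{15}\ge\frac{\sqrt{\delta d}}{70}+\frac{\mathbb E(u_2f)}{15}.
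$$

If $\lambda\ge1/2$, then $\sqrt{\delta d}\ge d/\sqrt2$, and the efficiency is at least $c$.

If $\lambda<1/2$, then $\sigma^2\asymp\delta$ by (5), and $\tau^2=\sigma^2v/(1-\lambda)\asymp\delta v$. Consider the event

$$
\{\sigma/2\le s\le2\sigma,\ \ \tau\le|\bar P|\le2\tau\},
$$

whose probability is at least $c$ uniformly in $N$. On this event $s^2\asymp\delta$ and $\eta\asymp\mu\le v$, so $\bar P^2+\eta s^2\asymp\delta v$. It follows that $|u_2|\ge c\mu^{1/4}\sqrt d$, and also $|f|\ge c\sqrt d$. Thus $\mathbb E(u_2f)\ge c\mu^{1/4}d$, which proves the claim.

(ii) Apply Lemma A.1 to the two structures in (11). Here $\Gamma=1$, so

$$
\operatorname{eff}_0(g)\le4\big(2\pi\sqrt{3v_0}\big)^{1/2}\le C\mu^{1/4}.\qquad∎
$$

### A.7 Proof of Proposition 5.4

Put $\omega=N^{-1/2}$, so that the claimed order is $\min\{1,(\mu/\omega)^{1/4}\}$.

*Upper bound.* Give both structures information $\delta$. Take $\lambda_0=\delta$ and $1-\lambda_1=(1-\delta)(1-\omega/2)$. Then $v_0\le2\mu$ and $v_1\ge\max(v_0,\omega/2)$. Moreover,

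$$
\tau_1^2/\tau_0^2=v_1/v_0,\qquad V_1''/V_0''\le(\pi/2)\,v_0/v_1.
$$

Since $0\le\sigma_0^2/\sigma_1^2-1\le\omega$, a Gaussian integral gives

$$
\Gamma=\{1-(\sigma_0^2/\sigma_1^2-1)^2\}^{-(N-1)/2}\le(1-1/N)^{-(N-1)/2}\le\sqrt e.
$$

Lemma A.1 yields $\operatorname{eff}_0(g)\le C(v_0/v_1)^{1/4}\le C(\mu/\omega)^{1/4}$. Efficiency is also at most one.

*Lower bound.* Because $\delta$ is known, the aggregator can compute

$$
Y=\bar P\sqrt{\frac{1-\delta}\delta}\sim\mathcal N(0,v),\qquad \hat v=1-\frac{(N-1)(1-\delta)}{N\delta}\,s^2.
$$

These are independent, with $\mathbb E\hat v=v$ and $\operatorname{Var}\hat v=2(1-v)^2/(N-1)\le2\omega^2$. Put $w=\max(\hat v,\omega)$ and $w_0=\max(v,\omega)$.

Chebyshev's inequality gives $\mathbb P(w\le3w_0)\ge1/2$. It also gives $\mathbb E(1/w)\le10/w_0$. Indeed, this is immediate when $v\le\omega$, and otherwise

$$
\mathbb E(1/w)\le\frac2v+\frac{\mathbb P(\hat v<v/2)}\omega\le\frac2v+\frac{8\omega}{v^2}\le\frac{10}v.
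$$

Define

$$
u=\sqrt{\frac\delta w}\,\operatorname{sgn}Y+\sqrt\delta\,\Big(\frac\mu w\Big)^{1/4}\frac Y{Y^2+\mu}.
$$

The integral used in Section A.6 shows that

$$
\mathbb Eu^2\le C\delta\Big\{\mathbb E\frac1w+\frac{\mathbb Ew^{-1/2}}{\sqrt v}\Big\}\le Cd\,\Big(\frac v{w_0}\Big)^{1/2}.
$$

Both terms of $u$ have the sign of $f$. Restrict the expectation to the event $\{w\le3w_0,\ \sqrt v\le|Y|\le2\sqrt v\}$, which has probability at least $c$. Using $\mu\le v$ gives

$$
\mathbb E(uf)\ge cd\,\Big\{\Big(\frac v{w_0}\Big)^{1/2}+\Big(\frac\mu{w_0}\Big)^{1/4}\Big\}.
$$

For a sufficiently small absolute constant $\alpha>0$, it follows that $V(\frac12+\alpha u)\ge\alpha\,\mathbb E(uf)$. If $v\ge\omega$, the first term in braces equals one. Otherwise the second equals $(\mu/\omega)^{1/4}$. Dividing by $V''\le d/4$ completes the proof. ∎

### A.8 Proof of Proposition 5.5

Up to a term free of the parameters, the log-likelihood is

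$$
-\log\tau-\frac{\bar P^2}{2\tau^2}-(N-1)\Big(\log\sigma+\frac{s^2}{2\sigma^2}\Big).
$$

Its unique unconstrained maximizer is $\hat\tau=|\bar P|$, $\hat\sigma=s$. With $\theta=\bar P^2+(1-1/N)s^2$, this corresponds to

$$
\hat\delta=\frac\theta{1+\theta},\qquad \hat\lambda=\frac{\bar P^2-s^2/N}\theta,\qquad \hat v=\frac{\bar P^2}\theta.
$$

Under the stated parameters, $\delta/2\le\sigma^2\le\delta$ and $\tau\asymp\sigma$. The event

$$
H=\{\sigma/2\le s\le2\sigma,\ \ s\le\sqrt N\,|\bar P|\le2s\}
$$

therefore has probability at least $cN^{-1/2}$. On $H$, $0\le\hat\lambda<1$ and $s^2\le\theta\le4s^2\le1/N$. The unconstrained maximizer is thus feasible under either constraint, and so it is the maximum likelihood estimate.

Furthermore, on $H$, $\hat\delta\ge s^2/2$ and $\hat v\le4/N$. Hence $\hat d=\hat\delta/\hat v\ge Ns^2/8\ge2^{-10}$. Since $|\bar P|=\hat\tau$, (4) gives $|\hat p-\frac12|\ge c$ on $H$.

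It follows that $\mathbb E(\hat p-\frac12)^2\ge cN^{-1/2}$, whereas $V''\le\delta/2=1/(32N)$. In (3), therefore, $x^2\ge c\sqrt N$. For large $N$ this gives $\operatorname{eff}(\hat p)\le2x-x^2\le-c\sqrt N$. ∎

## REFERENCES

Arieli, I., Babichenko, Y., and Smorodinsky, R. (2018). Robust forecast aggregation. *Proceedings of the National Academy of Sciences*, 115:E12135–E12143.

Babichenko, Y. and Garber, D. (2021). Learning optimal forecast aggregation in partial evidence environments. *Mathematics of Operations Research*, 46. arXiv:1802.07107.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, 24:2524–2535.

Chen, Z., Peng, C., and Tang, W. (2026). Prior-agnostic robust forecast aggregation. arXiv:2604.24517.

Ernst, P., Pemantle, R., Satopää, V., and Ungar, L. (2016). Bayesian aggregation of two forecasts in the partial information framework. *Statistics & Probability Letters*, 119:170–180.

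Frongillo, R., Monroe, M., Neyman, E., and Waggoner, B. (2025). Robust forecast aggregation via additional queries. arXiv:2512.05271.

Guo, X., Li, Y., and Mu, Y. (2026). Robust aggregation of calibrated forecasts. arXiv:2606.31020.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Neyman, E. (2024). *Algorithmic Bayesian Epistemology*. PhD thesis, Columbia University. arXiv:2403.07949.

Neyman, E. and Roughgarden, T. (2022). Are you smarter than a random expert? The robust aggregation of substitutable signals. In *Proceedings of the 23rd ACM Conference on Economics and Computation*. arXiv:2111.03153.

Palley, A. B. and Soll, J. B. (2019). Extracting the wisdom of crowds when information is shared. *Management Science*, 65:2291–2309.

Satopää, V. A. (2022). Regularized aggregation of one-off probability predictions. *Operations Research*, 70:3558–3580.

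Satopää, V. A., Jensen, S. T., Pemantle, R., and Ungar, L. H. (2017). Partial information framework: Model-based aggregation of estimates from diverse information sources. *Electronic Journal of Statistics*, 11:3781–3814.

Satopää, V. A., Pemantle, R., and Ungar, L. H. (2016). Modeling probability forecasts via information diversity. *Journal of the American Statistical Association*, 111:1623–1633. arXiv:1406.2148.
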